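\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cbar}{\bar C}

\title{The Sample Complexity of Offline Policy Evaluation\\ under Aggregated Concentrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline policy evaluation estimates the value of a policy from logged transitions. Suppose the learner knows only that the true value function belongs to a finite class $\F$. \citet{jia2024} showed that the relevant measure of data coverage is then the aggregated concentrability coefficient $\Cbar$. For accuracy $\eps$, their lower bound scales as $\eps^{-1}$ and their upper bound as $\eps^{-4}$.

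We show that the correct exponent is $5/2$. First, we give an algorithm that uses $O(\Cbar H^{9/4}\eps^{-5/2}\log(|\F|/\delta))$ samples, where $H\le1/\eps$ is the horizon, $\delta$ is the failure probability, and values are aggregated in bins of width $\Theta(\eps/H)$. The algorithm compares candidates by the squared binned residuals that underlie truthful calibration errors \citep{hartline2025,lu2025}, corrected for the fact that a Bellman target depends on the candidate. Second, we prove that $\Omega(\Cbar H^{9/4}\eps^{-5/2})$ samples are necessary even for two candidates, so the parametric rate $\eps^{-2}$ is unattainable. Third, we show that policy optimization under aggregated concentrability has the same exponent.
\end{abstract}

\section{Introduction}

A value function predicts the reward that a policy will collect from each state. It is correct exactly when its prediction at every state equals the expected reward plus its expected prediction at the next state. In a large state space this condition cannot be checked state by state, because most states appear in the data at most once.

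The batch value-function tournament (BVFT) of \citet{xie2021} checks the condition on bins. To compare two candidates, it groups states by their two predicted values and averages the residuals in each group. \citet{jia2024} identified the coverage that this requires. The bins form a Markov chain of their own, and the data must cover the occupancy of that chain. The resulting density ratio is the \emph{aggregated concentrability coefficient} $\Cbar$. They proved that $\widetilde\Omega(\Cbar/\eps)$ samples are necessary for policy evaluation, and that BVFT succeeds with $\mathrm{poly}(\Cbar,H)\,\eps^{-4}$ samples, up to logarithmic factors. Estimating a single mean already takes order $\eps^{-2}$ samples, so the exponent was known to lie between $2$ and $4$.

The cost of using many bins is visible in a small example.

\begin{example}[Binned residuals can favor a wrong candidate]\label{ex:intro}
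Take $K$ states, each alone in its bin and each observed $n/K$ times. State $i$ pays $c_i$ and moves with equal probabilities to two successors whose values are $+1$ and $-1$. The true value function has residual $\pm1$ on these transitions. A candidate that predicts $c_i+\eps$ at state $i$ and $0$ at both successors has residual $\eps$. The squared average residual in a bin therefore has expectation $K/n$ for the truth and $\eps^2$ for the wrong candidate. On these transitions, the truth looks worse until $n\ge K/\eps^2$.
\end{example}

Two candidates discretized to accuracy $\eps$ create order $\eps^{-2}$ bins, which is the source of the $\eps^{-4}$ rate. The same effect makes binned calibration errors non-truthful. \citet{hartline2025} and \citet{lu2025} remove it by squaring the \emph{sum} of the residuals in each bin. The expected error then splits into a squared bias and a variance term that does not depend on the binning, so two predictors can be compared even when no single bin is estimated accurately. We use this decomposition to determine the sample complexity of offline policy evaluation under aggregated concentrability.

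Our first contribution is an algorithm with sample complexity $O(\Cbar H^{9/4}\eps^{-5/2}\log(|\F|/\delta))$ for $\eps\le1/H$ (Theorem~\ref{thm:upper}). It takes the difference between the squared binned residuals of two candidates, factors this difference, and estimates the two factors on independent samples. One factor does not involve rewards. We show that its variance is small along the aggregated chain, and that the chain spends little time in bins where the candidates differ widely. Both facts are used to reach the exponent $5/2$.

Our second contribution is a lower bound that matches in $\eps$, $\Cbar$, $H$ and the number of bins (Theorem~\ref{thm:lower}). In the hard instances, the evidence consists of rarely sampled bins that happen to be observed twice. These bins are mixed with frequently sampled bins that carry no evidence, and hidden permutations prevent the learner from locating them by following transitions from the initial state.

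Our third contribution extends both bounds to learning a near-optimal policy from a class that contains the optimal action-value function. The dependence on coverage and accuracy is again $\Cbar\eps^{-5/2}$ (Theorem~\ref{thm:control}).

\subsection{Related Work}

\paragraph{Offline Reinforcement Learning with Only Realizability.}
\citet{xie2021} prove the $\eps^{-4}$ rate of BVFT under pushforward concentrability, which is stronger than aggregated concentrability. \citet{foster2022} show that ordinary concentrability does not suffice for sample-efficient learning. Like theirs, our hard instances place data on states that the policy never reaches. The closest work is \citet{jia2024}, whose model and coefficient we use. Their $\widetilde\Omega(\Cbar/\eps)$ bound can be built from any given transition model and aggregation, whereas ours is a worst-case bound. \citet{liu2025} obtain an $\eps^{-2}$ rate under a different and incomparable condition, on the singular values of least-squares temporal-difference matrices. \citet{amortila2026} relate coverage in linear evaluation to aggregated concentrability for a given abstraction. Our lower bound shows that aggregated concentrability alone cannot give the $\eps^{-2}$ rate for general classes.

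\paragraph{Squared Binned Residuals.}
\citet{hartline2025} introduce unnormalized squared binned errors as truthful calibration measures. \citet{lu2025} extend them to linear properties, use them to compare predictors across bin counts, and show that a correction is needed when the evaluated target depends on the report. Bellman residuals have such a target, and the resulting bias is the double-sampling problem \citep{baird1995}. Debiasing a squared residual by pairing distinct samples is a known device, both in calibration \citep{kumar2019,lee2023} and for kernel Bellman losses \citep{feng2019}. Our variance bound is a law of total variance in the style of \citet{azar2013}, applied to the difference of two candidates along the aggregated chain.

\paragraph{Distribution Testing.}
Our bin weights adapt the count normalization of \citet{chan2014} and the use of an independent sample for flattening by \citet{diakonikolas2016}. Hiding light elements among heavy ones comes from lower bounds for closeness testing \citep{batu2013,valiant2011}. In our setting the light elements must also be reachable from the initial state, and the observed transitions could reveal them. We rule this out with a tail-swapping argument of the kind used by \citet{karlin1959}.

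\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$. Logarithms are natural, and asymptotic notation hides only absolute constants.

\paragraph{Policy evaluation.}
A fixed deterministic policy turns a finite-horizon Markov decision process into a Markov reward process. It has finite layers $\X_1,\dots,\X_H$, a known initial distribution $\rho$ on $\X_1$, and rewards in $[-1,1]$. A state $x\in\X_h$ produces a reward $r$ and a next state $x'\in\X_{h+1}$. The layer $\X_{H+1}$ is a single terminal state, at which all value functions are zero. The true value function satisfies $V(x)=\E[r+V(x')\mid x]$. The learner is given a finite class $\F$ of functions with values in $[-1,1]$ such that $V\in\F$, and must estimate $\E_\rho[V]$.

\paragraph{Data.}
We use the general data model of \citet{jia2024}. The learner receives $n$ records for each layer $h$, all independent. A record is a triple $(x,r,x')$ with $x\sim\mu_h$, where $\mu_h$ is unknown. Records whose logged action differs from that of the policy are left blank, so $\mu_h$ may have total mass less than one. We drop the subscript $h$ when the layer is clear. The \emph{residual} of a candidate $f$ on a record is
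\[
 \xi_f:=f(x)-r-f(x')\in[-3,3].
\]
In particular, $\E[\xi_V\mid x]=0$.

\paragraph{Binning.}
Partition $[-1,1]$ into consecutive intervals $I_1,\dots,I_m$ of length $2/m$. For $f,g\in\F$, the \emph{bins} of layer $h$ are the nonempty sets
\[
 \{x\in\X_h: f(x)\in I_i,\ g(x)\in I_j\},\qquad i,j\in[m].
\]
Let $\B_h$ be their collection. Over all layers there are at most
\[
 K:=Hm^2
\]
bins. Rounding costs $O(1/m)$ per layer, so the natural resolution for accuracy $\eps$ is $m=\Theta(H/\eps)$. We write $\E[\,\cdot\mid B]$ and $\Pr[\,\cdot\mid B]$ for the law of a record conditioned on $x\in B$.

\paragraph{Aggregated chain.}
The aggregated chain starts in $B\in\B_1$ with probability $\rho(B)$ and moves from $B$ to $B'$ with probability $\Pr[x'\in B'\mid B]$. If $\mu(B)=0$, its transition law may be chosen arbitrarily. Let $\bar d(B)$ be the probability that this chain visits $B$.

\begin{definition}[Aggregated concentrability; \citealp{jia2024}]\label{def:cbar}
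For a tolerance $\tau\in[0,1]$, let
\[
 \Cbar_{m,\tau}:=\max_{f,g\in\F}\ \max_{h\in[H]}\ \max\left\{\frac{\bar d(\mathcal I)}{\mu(\mathcal I)}:\ \mathcal I\subseteq\B_h,\ \bar d(\mathcal I)\ge\tau,\ \bar d(\mathcal I)>0\right\},
\]
where the bins are those of $(f,g)$, and $\bar d(\mathcal I)$ and $\mu(\mathcal I)$ are sums over the bins in $\mathcal I$.
\end{definition}

We make the grid size $m$ explicit in the notation. A larger tolerance gives a smaller coefficient. Our upper bound allows a tolerance of order $\eps/H$, and our lower bound holds at tolerance zero.

\section{Comparing Value Functions by Squared Binned Residuals}\label{sec:upper}

Fix two candidates $f,g$ and their bins. A \emph{batch of size $s$} contains an independent $\mathrm{Poisson}(s)$ number of records from each layer. Bin $B$ then receives a Poisson number of records with mean $\lambda_B:=s\mu(B)$, independently of the other bins. Write $\sum_{z\in B}$ for a sum over these records. In this model, the decomposition of \citet{hartline2025} and \citet{lu2025} takes the form
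\begin{equation}\label{eq:decomp}
 \E\sum_B\Big(\sum_{z\in B}\xi_f\Big)^2=\sum_B\lambda_B^2\,\E[\xi_f\mid B]^2+s\sum_{h}\sum_{x\in\X_h}\mu(x)\,\E[\xi_f^2\mid x].
\end{equation}
The first term vanishes for $f=V$, and the second does not depend on the bins.

\subsection{A Corrected Comparison}

The second term of \eqref{eq:decomp} still depends on $f$, as Example~\ref{ex:intro} shows. To remove it, put
\[
 \Delta:=f-g,\qquad D:=\xi_f-\xi_g=\Delta(x)-\Delta(x')\in[-4,4],
\]
and factor the difference of the two squared sums:
\[
 \Big(\sum_{z\in B}\xi_f\Big)^2-\Big(\sum_{z\in B}\xi_g\Big)^2=\Big(\sum_{z\in B}D\Big)\Big(\sum_{z\in B}(\xi_f+\xi_g)\Big).
\]
When the two factors are computed on independent batches, only the bias terms remain in expectation.

\begin{definition}[Corrected comparison]\label{def:Z}
Take four independent batches of size $s$. For every bin $B$, compute from the first, second, third and fourth batch, respectively,
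\[
 N_B=\sum_{z\in B}1,\qquad R_B=\sum_{z\in B}\Big(\frac{D^2}{32}+\frac1{2m}\Big),\qquad A_B=\sum_{z\in B}D,\qquad U_B=\sum_{z\in B}(\xi_f+\xi_g).
\]
The corrected comparison of $f$ against $g$ is
\[
 Z(f,g):=\sum_B\frac{A_BU_B}{\sqrt{(1+N_B)(1+R_B)}}.
\]
\end{definition}

\paragraph{The role of the weights.}
Coverage bounds $\mu$ only from below. Some bins may therefore hold many noisy records and no evidence. The weights limit each such bin to constant variance. Using the separate normalizer $R_B$ gives more weight to bins in which $D$ is usually small.

The statistic is governed by the following quantities, where $b_B=v_B=0$ if $\mu(B)=0$:
\begin{gather*}
 b_B:=\E[D\mid B],\qquad v_B:=\E[D^2\mid B],\qquad w_B:=\frac{v_B}{32}+\frac1{2m}\in\Big[\frac1{2m},1\Big],\\
 G:=\sum_B\frac{\lambda_B^2b_B^2}{\sqrt{(1+\lambda_B)(1+\lambda_Bw_B)}},\qquad \kappa:=7000\sqrt K.
\end{gather*}

\begin{lemma}[The comparison favors the truth]\label{lem:test}
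If $f=V$, then $Z(f,g)\le\kappa$ with probability at least $3/4$. If $g=V$ and $G>32\kappa$, then $Z(f,g)>\kappa$ with probability at least $3/4$.
\end{lemma}

\subsection{Sample Complexity of the Tournament}

Lemma~\ref{lem:test} does not use coverage. Coverage is what makes $G$ large when the candidates disagree at the initial state. Define
\[
 \Psi(H,m):=H^{3/4}m^{3/2}+Hm^{4/3}\log^{1/3}(em).
\]

\begin{lemma}[Disagreement is detectable]\label{lem:signal}
There is an absolute constant $c_1$ with the following property. Let $\eps\in(0,1)$, $m\ge20H/\eps$, $\tau=\eps/(20H)$ and $\Cbar_{m,\tau}\le C$. If $\E_\rho|f-g|>\eps$ and $s\ge c_1C\,\Psi(H,m)/\eps$, then $G>32\kappa$.
\end{lemma}

\paragraph{The algorithm.}
Let $M$ be the least odd integer with $M\ge8\log(4|\F|/\delta)$, and let $s=n/(8M)$. Form $4M$ disjoint batches of size $s$, and use them to compute $M$ independent copies of $Z(f,g)$ for each ordered pair. Say that $g$ \emph{rejects} $f$ if most copies exceed $\kappa$. Output any $\hat f\in\F$ that no candidate rejects. If the records run out or every candidate is rejected, output an arbitrary candidate. The algorithm does not need to know $C$.

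\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $c_2$ with the following property. Let $\eps,\delta\in(0,1)$, $m\ge20H/\eps$ and $\tau=\eps/(20H)$. Suppose that $V\in\F$ and $\Cbar_{m,\tau}\le C$. If
\[
 n\ge c_2\,\frac{C\,\Psi(H,m)}{\eps}\,\log\frac{2|\F|}{\delta},
\]
then $\E_\rho|\hat f-V|\le\eps$ with probability at least $1-\delta$. In particular, $\E_\rho[\hat f]$ estimates $\E_\rho[V]$ to within $\eps$.
\end{theorem}

Appendix~\ref{app:upper} contains the proofs for this section.

\section{Optimality of the Rate}\label{sec:lower}

\subsection{A Matching Lower Bound}

The first term of $\Psi$ is necessary for every estimator.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $H\ge8$, $C\ge4$, $0<\eps\le c$ and
\[
 20H/\eps\le m\le c\,C^2H^{3/2}/\eps^2.
\]
There is a family of instances with a common state space, a common initial state and a common class $\F$ of size two, such that:
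\begin{enumerate}
 \item every instance satisfies $V\in\F$, and $\Cbar_{m',0}\le C$ for all $m'\ge m$;
 \item any estimator of $\E_\rho[V]$ that is $\eps$-accurate with probability at least $2/3$ on every instance needs
 \[
 n\ge c\,\frac{C\,H^{3/4}m^{3/2}}{\eps}.
 \]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The following informal count explains the exponent. The policy spreads probability of order $\eps$ over order $K$ bins. Coverage then guarantees only about $\lambda=n\eps/(CK)$ records per bin. We arrange that a bin observed once is uninformative. About $K\lambda^2$ of these bins are observed twice. We mix them with order $K$ uninformative bins that are sampled at a constant rate, and whose statistics fluctuate by $\sqrt K$. Detection thus needs $K\lambda^2\gtrsim\sqrt K$, that is, $n\gtrsim CK^{3/4}/\eps$.

If $\eps\le1/H$, then $m\ge H^2$. In that case $H^{1/4}\log^{1/3}(em)=O(m^{1/6})$, so $\Psi(H,m)=O(H^{3/4}m^{3/2})$. The two theorems then agree up to the factor $\log(2|\F|/\delta)$. At the natural resolution they give the following.

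\begin{corollary}[Minimax sample complexity]\label{cor:main}
Let $H\ge8$, $C\ge4$, $\delta\le1/3$ and $\eps\le\min\{c',1/H\}$, where $c'>0$ is an absolute constant. Let $m=\lceil20H/\eps\rceil$ and $0\le\tau\le\eps/(20H)$. For policy evaluation with $V\in\F$ and $\Cbar_{m,\tau}\le C$,
\[
 O\Big(\frac{CH^{9/4}}{\eps^{5/2}}\log\frac{|\F|}{\delta}\Big)\ \text{ samples suffice, and }\ \Omega\Big(\frac{CH^{9/4}}{\eps^{5/2}}\Big)\ \text{ are necessary even for }|\F|=2.
\]
\end{corollary}

\subsection{Consequence for Policy Optimization}

Now let each state have a finite set of actions. Let $\F$ consist of $[-1,1]$-valued functions of state-action pairs, and suppose it contains the optimal action-value function $Q^*$. Records are tuples $(x,a,r,x')$ with $(x,a)\sim\mu_h$. Bins are sets of state-action pairs, and the residual is
\[
 \xi_f:=f(x,a)-r-\max_{a'}f(x',a').
\]
Every randomized Markov policy defines a chain on state-action pairs. Let $\Cbar^*_{m,\tau}$ be the supremum of the coefficient in Definition~\ref{def:cbar} over these chains, started at any layer from the true occupancy of any Markov policy at that layer. Pushforward concentrability bounds $\Cbar^*_{m,0}$, because it bounds the density of the initial law and of every transition law with respect to $\mu$.

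\begin{theorem}[Policy optimization]\label{thm:control}
Let $\eps,\delta\in(0,1)$, $m=\lceil40H^2/\eps\rceil$ and $\tau=\eps/(40H^2)$. Suppose that $Q^*\in\F$ and $\Cbar^*_{m,\tau}\le C$. With $O(CH^{19/4}\eps^{-5/2}\log(2|\F|/\delta))$ samples, the greedy policy of $\hat f$ is $\eps$-optimal with probability at least $1-\delta$. Conversely, for $H\ge8$, $C\ge4$, $\delta\le1/3$ and $\eps$ below an absolute constant, every learner needs $\Omega(C\eps^{-5/2})$ samples under these assumptions.
\end{theorem}

The proof is in Appendix~\ref{app:control}. Appendix~\ref{app:limits} describes the scope of the results.

\appendix

\section{Limitations}\label{app:limits}

We do not determine the optimal dependence on $\log(|\F|/\delta)$. For evaluation, we prove that the dependence on $H$ is tight when $\eps\le1/H$. For optimization, the powers of $H$ in our bounds do not match. The upper bounds assume exact realizability, and the algorithm enumerates pairs of candidates, as BVFT does.

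The lower bound uses a general, unknown data distribution. It makes no claim about trajectory data, known data distributions, or the stronger assumption of pushforward concentrability.

\section{Additional Preliminaries}

A sum of $\mathrm{Poisson}(\lambda)$ many independent copies of a bounded variable $Y$ has mean $\lambda\E Y$ and variance $\lambda\E Y^2$. This gives \eqref{eq:decomp}. We also need an inverse moment of such a sum.

\begin{lemma}\label{lem:inverse}
Let $R$ be such a sum with $Y\in[0,1]$, and let $a=\E R$. Then $\E[1/(1+R)]\le2/(1+a)$.
\end{lemma}

\begin{proof}
The case $a=0$ is trivial. For $u\ge0$, concavity gives $1-e^{-uY}\ge Y(1-e^{-u})$. Hence $\E e^{-uR}\le\exp(-a(1-e^{-u}))$, and
\[
 \E\frac1{1+R}=\int_0^\infty e^{-u}\,\E e^{-uR}\,du\le\frac{1-e^{-a}}a\le\min\Big\{1,\frac1a\Big\}\le\frac2{1+a}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

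\subsection{Proof of Lemma~\ref{lem:test}}

Write
\[
 y_B=\lambda_Bb_B,\qquad \sigma_B=\sqrt{(1+\lambda_B)(1+\lambda_Bw_B)},\qquad W_B=\big((1+N_B)(1+R_B)\big)^{-1/2}.
\]
Then $G=\sum_By_B^2/\sigma_B$. Let $\widehat G=\sum_BW_By_B^2$. The variables $N_B$ and $R_B$ are independent Poisson sums with terms in $[0,1]$ and means $\lambda_B$ and $\lambda_Bw_B$. Lemma~\ref{lem:inverse} and Jensen's inequality give
\begin{equation}\label{eq:W}
 \E W_B^2\le4/\sigma_B^2,\qquad \E[1/W_B]\le\sigma_B.
\end{equation}

We first bound $\widehat G$ from below. By Cauchy--Schwarz,
\[
 G^2\le\widehat G\cdot\sum_B\frac{y_B^2}{\sigma_B^2W_B}.
\]
The last sum has expectation at most $G$ by \eqref{eq:W}. Markov's inequality therefore shows that, with probability at least $7/8$,
\begin{equation}\label{eq:Ghat}
 \widehat G\ge G/8.
\end{equation}

Next, let $\omega=-1$ if $f=V$, and $\omega=+1$ if $g=V$. (If $f=g$, then $Z=G=0$ and there is nothing to prove.) Since $\E[\xi_V\mid B]=0$, we have $\E A_B=y_B$ and $\E U_B=\omega y_B$. Moreover,
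\[
 \Var A_B=\lambda_Bv_B\le\min\{32\lambda_Bw_B,\,16\lambda_B\},\qquad \Var U_B\le36\lambda_B.
\]
By independence of $A_B$ and $U_B$,
\[
 \Var(A_BU_B)=\Var A_B\,\Var U_B+y_B^2(\Var A_B+\Var U_B)\le1152\lambda_B^2w_B+52\lambda_By_B^2.
\]
Given the weights, $Z=Z(f,g)$ is a sum of independent terms and has mean $\omega\widehat G$. We have $\lambda_B^2w_B\le\sigma_B^2$, and so $\lambda_B/\sigma_B\le w_B^{-1/2}\le\sqrt{2m}\le\sqrt K$, using $m\ge2$. Thus
\[
 \E(Z-\omega\widehat G)^2\le\sum_B\frac4{\sigma_B^2}\big(1152\lambda_B^2w_B+52\lambda_By_B^2\big)\le4608K+208\sqrt K\,G.
\]
Apply Markov's inequality and then $\sqrt{ab}\le a/16+4b$. With probability at least $7/8$,
\begin{equation}\label{eq:dev}
 |Z-\omega\widehat G|\le192\sqrt K+\sqrt{G\cdot1664\sqrt K}\le G/16+\kappa.
\end{equation}
With probability at least $3/4$, both \eqref{eq:Ghat} and \eqref{eq:dev} hold. On this event, $f=V$ implies $Z\le\kappa-G/16\le\kappa$. Likewise, $g=V$ implies $Z\ge G/16-\kappa$, which exceeds $\kappa$ when $G>32\kappa$. \qed

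\subsection{Estimates along the Aggregated Chain}

Assume the hypotheses of Lemma~\ref{lem:signal}, and note that $1/m\le\tau$. Call a bin \emph{covered} if $\bar d(B)\le C\mu(B)$. In each layer, the uncovered bins have total $\bar d$-mass less than $\tau$, since otherwise they would form a set $\mathcal I$ with ratio above $C$ in Definition~\ref{def:cbar}. Put $d_B=\bar d(B)$ for covered bins and $d_B=0$ for the others. Sums weighted by $d_B$ range over bins with $d_B>0$, and all of these have $\mu(B)>0$.

For a function $\psi$ on states that vanishes at the terminal state, define
\[
 p_h(\psi)=\sum_{B\in\B_h}d_B\,\E[\psi(x)\mid B],\qquad p'_h(\psi)=\sum_{B\in\B_h}d_B\,\E[\psi(x')\mid B],\qquad p'_0(\psi)=\E_\rho\psi.
\]
Note that $p'_H(\psi)=0$.

\begin{lemma}\label{lem:flow}
Suppose that $0\le\psi\le L$ and that $\psi$ varies by at most $\alpha$ within each bin. Then $|p'_{h-1}(\psi)-p_h(\psi)|\le\alpha+L\tau$ for all $h\in[H]$.
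\end{lemma}

\begin{proof}
Let $\underline\psi$ equal the minimum of $\psi$ on each bin, and let $t=\sum_{B\in\B_h}\bar d(B)\underline\psi(B)$. The quantity $p_h(\underline\psi)$ is obtained from $t$ by dropping the uncovered bins of layer $h$. For $h\ge2$, the quantity $p'_{h-1}(\underline\psi)$ is obtained from $t$ by dropping the mass that arrives from uncovered bins of layer $h-1$. For $h=1$ it equals $t$. Both quantities therefore lie in $[t-L\tau,t]$. Replacing $\underline\psi$ by $\psi$ increases each by an amount in $[0,\alpha]$.
\end{proof}

For the bin defined by the intervals $I_i$ and $I_j$, let $t_B=(1+|i-j|)/m$. This measures its distance from the diagonal of the grid.

\begin{lemma}\label{lem:chain}
Let $S=\sum_Bd_B|b_B|$. If $\E_\rho|\Delta|>\eps$, then
\[
 S>\eps/2,\qquad \sum_Bd_Bt_B\le2HS,\qquad \sum_Bd_Bv_B\le10S.
\]
\end{lemma}

\begin{proof}
We have $|\Delta|\le2$, and $\Delta$ varies by at most $4/m\le4\tau$ within a bin. Let $\Delta_B=\E[\Delta(x)\mid B]$. Then
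\[
 \E\big[|\Delta(x)|\,\big|\,B\big]\le|\Delta_B|+4\tau\le|b_B|+\E\big[|\Delta(x')|\,\big|\,B\big]+4\tau.
\]
Summing over a layer gives the first inequality below, and Lemma~\ref{lem:flow} gives the second:
\[
 p_h(|\Delta|)\le\sum_{B\in\B_h}d_B|b_B|+p'_h(|\Delta|)+4\tau,\qquad p'_{h-1}(|\Delta|)\le p_h(|\Delta|)+6\tau.
\]
Iterating back from $p'_H=0$ shows that $\E_\rho|\Delta|$ and every $p_h(|\Delta|)$ are at most $S+10H\tau=S+\eps/2$. Hence $S>\eps/2$ and $p_h(|\Delta|)\le2S$.

Every $x$ in the bin with indices $(i,j)$ satisfies $|\Delta(x)|\ge2(|i-j|-1)/m$, so $t_B\le|\Delta(x)|/2+2/m$. Therefore
\[
 \sum_Bd_Bt_B\le HS+2H\tau\le2HS.
\]

For the last claim, use the identity $D^2=\Delta(x')^2-\Delta(x)^2+2\Delta(x)D$. Since $|\Delta(x)-\Delta_B|\le4\tau$ and $|D|\le4$,
\[
 \E[2\Delta(x)D\mid B]\le4|b_B|+32\tau.
\]
The function $\Delta^2$ is at most $4$ and varies by at most $16\tau$ within a bin. By Lemma~\ref{lem:flow},
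\[
 \sum_{h=1}^H\big(p'_h(\Delta^2)-p_h(\Delta^2)\big)=-p'_0(\Delta^2)+\sum_{h=1}^H\big(p'_{h-1}(\Delta^2)-p_h(\Delta^2)\big)\le20H\tau.
\]
It follows that $\sum_Bd_Bv_B\le4S+52H\tau=4S+2.6\,\eps\le10S$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signal}}

Let $a=s/C$, $Y=aS$ and $\ell=\log(em)$. Every bin satisfies $\lambda_B\ge ad_B$, and the map $\lambda\mapsto\lambda^2/\sqrt{(1+\lambda)(1+\lambda w)}$ is increasing. Replace $\lambda_B$ by $ad_B$ in the definition of $G$ and apply Cauchy--Schwarz. Since $w_B\le1$, we obtain
\begin{equation}\label{eq:CS}
 G\ge\frac{Y^2}{\sum_B\sqrt{(1+ad_B)(1+ad_Bw_B)}}\ge\frac{Y^2}{K+\sqrt{2a}\sum_B\sqrt{d_B}+a\sum_Bd_B\sqrt{w_B}}.
\end{equation}

We bound the two sums in the denominator using Lemma~\ref{lem:chain}. First,
\[
 \sum_B\frac1{t_B}\le H\sum_{i,j\in[m]}\frac m{1+|i-j|}\le2K\ell,
\]
and hence
\[
 \sqrt{2a}\sum_B\sqrt{d_B}\le\Big(2a\sum_Bd_Bt_B\sum_B\frac1{t_B}\Big)^{1/2}\le\sqrt{8HK\ell\,Y}.
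\]
Second, $\sum_Bd_B\le H$ and $\sum_Bd_Bw_B\le10S/32+H/(2m)\le S$. Hence
\[
 a\sum_Bd_B\sqrt{w_B}\le a\sqrt{HS}=Y\sqrt{H/S}\le Y\sqrt m\le YK^{1/4}.
\]
Substituting in \eqref{eq:CS} gives
\[
 \frac G{\sqrt K}\ge\frac13\min\left\{\frac{Y^2}{K^{3/2}},\ \frac{Y^{3/2}}{K\sqrt{8H\ell}},\ \frac Y{K^{3/4}}\right\}.
\]
Finally, $\Psi(H,m)=K^{3/4}+K^{2/3}(H\ell)^{1/3}$, and $Y\ge s\eps/(2C)\ge c_1\Psi(H,m)/2$. For a large enough absolute constant $c_1$, the right-hand side exceeds $32\cdot7000$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

First suppose that the supply of records is unlimited. For large enough $c_2$, the batch size $s=n/(8M)$ meets the requirement of Lemma~\ref{lem:signal}. Lemmas~\ref{lem:test} and~\ref{lem:signal} and Hoeffding's inequality give two conclusions. Each $g\in\F$ rejects $V$ with probability at most $e^{-M/8}$. Each $f\in\F$ with $\E_\rho|f-V|>\eps$ escapes rejection by $V$ with probability at most $e^{-M/8}$. The union of these events has probability at most $2|\F|e^{-M/8}\le\delta/2$. Outside it, $V$ is not rejected, and every unrejected candidate has the required accuracy.

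The batches use $\mathrm{Poisson}(n/2)$ records from each layer. By a Chernoff bound, some layer needs more than $n$ records with probability at most $He^{-n/6}$. This is at most $\delta/2$, since $C\ge1$ and $\Psi(H,m)\ge H$. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{The Hard Instances}

Taking $c$ small makes $\eps$ smaller, and $m\ge20H/\eps$ larger, than any required absolute constant. Set
\[
 J=\Big\lfloor\frac{H-3}5\Big\rfloor,\quad k=16\Big\lfloor\frac m{512}\Big\rfloor,\quad \eta=48\eps,\quad \lambda=\frac1{20K^{1/4}},\quad d_0=\frac{16\eta}{Jk^2},\quad \Lambda=\frac{C\lambda}{d_0}.
\]
Then $H/12\le J\le H$ and $m/64\le k\le m/32$. Consequently $Jk^2\le K$ and
\begin{equation}\label{eq:Lambda}
 \Lambda=\Theta(CK^{3/4}/\eps).
\end{equation}
For small enough $c$, the assumed upper bound on $m$ gives $k^2\le\Lambda/4$. For each $\theta\in\{0,1\}$ we construct a random instance with $V=f_\theta$, where $\F=\{f_0,f_1\}$ is fixed.

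\paragraph{States and candidates.}
For $i,l\in[k]$, let
\[
 u_i=\frac14+\frac{4i}m\in\Big[\frac14,\frac38\Big],\qquad \gamma_l=\frac18+\frac{4l}m\in\Big[\frac18,\frac14\Big],\qquad \bar\gamma=\frac1k\sum_{l=1}^k\gamma_l.
\]
The states and their values $(f_0,f_1)$ are as follows.
\begin{itemize}
 \item Layer $1$ contains only the \emph{root}, with values $(0,\eta\bar\gamma)$.
 \item Each of the layers $2,\dots,H$ contains four \emph{sinks} $e\in\{0,1\}^2$, with values $(e_0,e_1)$.
 \item Each of the layers $2,\dots,5J-3$ contains one \emph{trunk} state, with values $(-\frac12,-\frac12+\bar\gamma)$.
 \item For each $j\in[J]$ and $l\in[k]$ there is a \emph{gadget} $(j,l)$ with stages $0,\dots,4$. Stage $t$ lies in layer $5j-2+t$ and has $k$ states. The state in position $i$ has values $(u_i,u_i+\gamma_l)$.
\end{itemize}
We call the states of stages $0$ to $3$ \emph{relays}, and those of stage $4$ \emph{exits}. The first $k/16$ positions of stage $0$ are the \emph{entrances}.

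\paragraph{Exits and sinks.}
Sink $e$ pays $e_\theta$ and moves to the next sink $00$, or to the terminal state from layer $H$. An exit $x$ pays nothing and moves to a sink according to one of three laws. Let $q$ be the law on $\{0,1\}^2$ whose coordinates are independent with means $f_0(x)$ and $f_1(x)$. Let $q_+^\theta$ put mass $f_\theta(x)$ on $11$ and the rest on $00$. Both values of $x$ lie in $[1/4,3/4]$, so $q_+^\theta\le4q$. Hence $q_-^\theta:=(4q-q_+^\theta)/3$ is a probability law, and
\begin{equation}\label{eq:mix}
 \tfrac14q_+^\theta+\tfrac34q_-^\theta=q,\qquad q_\pm^\theta\le4q.
\end{equation}
Under each of the three laws, coordinate $\theta$ has mean $f_\theta(x)$. Every exit independently receives a type:
\[
\begin{array}{c|c|c|c}
\text{type}&\text{probability}&\text{transition law}&\text{sampling intensity}\\\hline
\text{safe}&1/8&q_+^\theta&\lambda\\
\text{decoy}&3/8&q_-^\theta&\lambda\\
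\text{mask}&1/2&q&1
\end{array}
\]
Call the instance \emph{valid} if every gadget has at least $k/16$ safe exits. By a Chernoff bound, it is invalid with probability at most $Jke^{-k/64}\le m^2e^{-m/4096}\le1/100$. The family in Theorem~\ref{thm:lower} consists of the valid instances.

\paragraph{Relays.}
In each gadget, choose an involution $\iota$ of $[k]$, as a function of the types, that sends $[k/16]$ into the positions of safe exits. To obtain one, take a set $P$ of $k/16$ safe positions and match $P\setminus[k/16]$ with $[k/16]\setminus P$. If there are too few safe exits, let $\iota$ be the identity. Let $\pi_0$ be the identity and $\pi_4=\iota$. Let $\pi_1,\pi_2,\pi_3$ be uniform permutations of $[k]$, independent of each other, of the types and of the other gadgets. For $i\in[k]$ and $t\in[4]$, position $\pi_{t-1}(i)$ of stage $t-1$ moves deterministically to position $\pi_t(i)$ of stage $t$. We call this transition the $t$-th edge of \emph{lane} $i$.

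\paragraph{Root and trunk.}
The root moves to the trunk with probability $\eta$, and to sink $00$ otherwise. For $j\in[J]$, the trunk state of layer $5j-3$ moves with probability $1/(J-j+1)$ to a uniformly random entrance of the gadgets $(j,1),\dots,(j,k)$. In all other cases a trunk state moves to the next trunk state. Each entrance is therefore visited with probability exactly $d_0$.

The root, the trunk states and the relays pay the deterministic reward $f_0(x)-\E[f_0(x')\mid x]$, which lies in $[-1,1]$.

\paragraph{Data distribution.}
Assign each state an intensity $\nu(x)$. The root has intensity $\Lambda$. Trunk states and the sinks $00$ and $11$ have intensity $\Lambda/4$, and the other sinks have intensity $0$. Relays have intensity $\lambda$, and exits have the intensities in the table. The total intensity $\Lambda_h$ of layer $h$ lies in $[\Lambda/2,\Lambda]$, because a layer has at most $k^2\le\Lambda/4$ gadget states. Let $\mu_h=\nu/\Lambda_h$.

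\begin{lemma}\label{lem:valid}
Every valid instance satisfies $V=f_\theta$, and $\Cbar_{m',0}\le C$ for all $m'\ge m$.
\end{lemma}

\begin{proof}
The function $f_\theta$ satisfies the Bellman equation at sinks and exits by construction. At the remaining states, $f_0$ satisfies it by the choice of rewards. So does $f_1$, because the transitions from these states preserve $f_1-f_0$ in expectation. Hence $V=f_\theta$.

Consider the bins of the pair $(f_0,f_1)$. Any two states of a layer differ by at least $4/m$ in one of their values. The bins are thus singletons, and $\bar d$ is the true occupancy. (The transitions from the unsampled sinks play no role, as these sinks are never reached.) Only lanes that start at an entrance are visited, each with probability $d_0$. They end at safe exits, which lead only to the sinks $00$ and $11$. Every gadget state has $\mu(x)\ge\lambda/\Lambda=d_0/C$, and every other visited state has $\mu(x)\ge1/4$. All ratios are therefore at most $C$.

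Now consider a pair consisting of the same candidate twice. No bin mixes trunk states, sinks and gadget states, and every bin of sinks contains $00$ or $11$. Bins outside the gadgets therefore have $\mu(B)\ge1/4$. In each layer, $\mu$ is constant on the relays, and the relays map bijectively onto the next stage. By induction on the stage, every bin of gadget states satisfies $\bar d(B)\le d_0|B|\le C\mu(B)$.
\end{proof}

\subsection{Indistinguishability}

In the \emph{Poisson experiment}, we draw the random instance and then observe an independent $\mathrm{Poisson}(\nu(x))$ number of records from each state $x$. Let $\mathbb P_\theta$ be the law of the observations. We first show that the relay records reveal almost nothing about where the lanes end.

\begin{lemma}\label{lem:swap}
Fix a gadget and an involution $\iota$. The law of the gadget's relay records, averaged over $\pi_1,\pi_2,\pi_3$, is within total variation distance $8k\lambda^4$ of the corresponding law for the identity involution.
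\end{lemma}

\begin{proof}
Let $n_{i,t}$ be the number of records on the $t$-th edge of lane $i$. These counts are independent $\mathrm{Poisson}(\lambda)$ variables, independent of the permutations. The reward on an edge is determined by its endpoints, so the observation is a multiset of edges, without lane labels.

For each transposition $\{i,i'\}$ of $\iota$, let $t^*$ be the first $t\in[4]$ with $n_{i,t}=n_{i',t}=0$. If $t^*$ exists, exchange $\pi_t(i)$ with $\pi_t(i')$ for all $t\ge t^*$, and exchange $n_{i,t}$ with $n_{i',t}$ for all $t>t^*$. Otherwise leave the pair unchanged.

On arrays of counts, this operation is an involution that preserves the probability of each array. Given the counts, it composes each of $\pi_1,\pi_2,\pi_3$ with a fixed permutation. It therefore preserves the joint law of the counts and $\pi_1,\pi_2,\pi_3$.

The operation also leaves the observation unchanged. Edges before $t^*$ are untouched, the two edges at $t^*$ carry no records, and later edges are exchanged together with their counts. If $t^*$ exists for every transposition, the new $\pi_4$ is the identity. This couples the two laws so that they agree unless some transposition has no $t^*$, which has probability at most $(k/2)(2\lambda)^4$.
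\end{proof}

\begin{lemma}\label{lem:exit}
Let $\mathcal L_\theta$ be the law of the sequence of records from one exit, averaged over its type. Then $\chi^2(\mathcal L_0\,\|\,\mathcal L_1)\le(4\lambda)^4$.
\end{lemma}

\begin{proof}
A sequence $\mathbf e$ of $t$ sinks has probability
\[
 \mathcal L_\theta(\mathbf e)=\frac{\exp(-1)}{2\,t!}\,q^{\otimes t}(\mathbf e)+\frac{\exp(-\lambda)\lambda^t}{2\,t!}\Big(\tfrac14(q_+^\theta)^{\otimes t}+\tfrac34(q_-^\theta)^{\otimes t}\Big)(\mathbf e).
\]
By \eqref{eq:mix}, this does not depend on $\theta$ when $t\le1$. For $t\ge2$, the second term lies between $0$ and $(4\lambda)^tq^{\otimes t}(\mathbf e)/(2\,t!)$ for both values of $\theta$. Bounding $\mathcal L_1$ from below by the first term and using $4\lambda\le1$ gives
\[
 \chi^2(\mathcal L_0\,\|\,\mathcal L_1)\le\frac{\exp(1)}2\sum_{t\ge2}\frac{(4\lambda)^{2t}}{t!}\le\frac{\exp(1)(\exp(1)-2)}2\,(4\lambda)^4\le(4\lambda)^4.\qedhere
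\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The first claim is Lemma~\ref{lem:valid}. For the second, we bound the distance between $\mathbb P_0$ and $\mathbb P_1$.

The records from the root, the trunk and the sinks have the same law in every instance. Given the types, the relay records of the $Jk$ gadgets are independent of each other and of the exit records. By Lemma~\ref{lem:swap}, replacing all relay records by ones generated with identity involutions changes each $\mathbb P_\theta$ by at most $8Jk^2\lambda^4\le8K\lambda^4$ in total variation. After this replacement, the relay records are independent of the exit records, and their law does not depend on $\theta$. There are at most $K$ exits, and their records are independent. Lemma~\ref{lem:exit}, the bound $\mathrm{KL}\le\chi^2$ and Pinsker's inequality give
\begin{equation}\label{eq:TV}
 \mathrm{TV}(\mathbb P_0,\mathbb P_1)\le16K\lambda^4+\sqrt{K(4\lambda)^4/2}<0.03.
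\end{equation}

Suppose an estimator succeeds on every valid instance with $n\le\Lambda/4$. In the Poisson experiment, put the records of each layer in uniformly random order and give the first $n$ to the estimator. Conditional on the instance and on there being enough records, they are independent samples with $x\sim\mu_h$. By Chebyshev's inequality, some layer has too few records with probability at most $16H/\Lambda\le4H/k^2\le1/100$.

The two possible values of the root differ by $\eta\bar\gamma\ge6\eps$, so an $\eps$-accurate estimate identifies $\theta$. Allowing for invalid instances and for missing records, we obtain a test with error at most $1/3+2/100$ under each $\mathbb P_\theta$. This implies $\mathrm{TV}(\mathbb P_0,\mathbb P_1)>0.29$, contradicting \eqref{eq:TV}. Hence $n>\Lambda/4$, and \eqref{eq:Lambda} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:control}}\label{app:control}

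\paragraph{Upper bound.}
Define $D=\xi_f-\xi_g$ using the new residuals. The proof of Lemma~\ref{lem:test} uses only the bounds $|\xi_f|\le3$ and $|D|\le4$ and the zero conditional mean of the true residual. It therefore holds with $Q^*$ in place of $V$.

Let $f$ be a candidate whose greedy policy is not $\eps$-optimal, and put $\Delta=f-Q^*$. Write $a_f(x)$ and $a^*(x)$ for the greedy actions of $f$ and $Q^*$. Taking expectations along the greedy policy of $f$, the performance-difference identity gives
\[
 \eps<\sum_{h=1}^H\E\big[Q^*(x_h,a^*(x_h))-Q^*(x_h,a_f(x_h))\big]\le\sum_{h=1}^H\E\big[|\Delta(x_h,a^*(x_h))|+|\Delta(x_h,a_f(x_h))|\big].
\]
Thus some Markov policy has, at some layer, an occupancy $\rho'$ with $\E_{\rho'}|\Delta|>\eps':=\eps/(2H)$.

At every state,
\[
 \Delta(x,a^*(x))\le\max_af(x,a)-\max_aQ^*(x,a)\le\Delta(x,a_f(x)).
\]
Some randomized policy $\pi$ that mixes these two actions therefore makes the middle expression equal to $\E_{a\sim\pi(x)}\Delta(x,a)$. For the pair $(f,Q^*)$ this means
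\[
 D=\E_{a'\sim\pi(x')}\big[\Delta(x,a)-\Delta(x',a')\big].
\]
Apply Lemma~\ref{lem:signal} with accuracy $\eps'$ to the state-action chain of $\pi$ started from $\rho'$. Its proof does not involve rewards and applies to any chain with at most $H$ layers. The actual $b_B$ equals that of this chain, and the actual $v_B$ is no larger, by Jensen's inequality. Since $G$ is nonincreasing in each $v_B$ and earlier layers contribute nonnegative terms, we conclude that $G>32\kappa$.

The proof of Theorem~\ref{thm:upper} now shows that, with probability at least $1-\delta$, every such $f$ is rejected and $Q^*$ is not. Since $\eps'\le1/H$ and $m=\lceil20H/\eps'\rceil$, the required sample size is $O(CH^{9/4}(\eps')^{-5/2}\log(2|\F|/\delta))$, as claimed.

\paragraph{Lower bound.}
Take the hard instances built for the grid size $\lceil20H/\eps\rceil\le m$, with one action at each state. Add a second action at the root that pays $\eta\bar\gamma/2$ and moves to sink $00$. Both candidates assign it the value $\eta\bar\gamma/2$, and the two root actions share the data of the first layer equally. Then $Q^*=f_\theta$.

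The two root actions lie in different bins for every pair of candidates. Every policy enters the trunk with probability at most $\eta$, visits only the lanes of entrances, and visits each with probability at most $d_0$. The proof of Lemma~\ref{lem:valid} therefore gives $\Cbar^*_{m,0}\le C$. The new records do not depend on $\theta$, so \eqref{eq:TV} still holds.

The optimal root action is determined by $\theta$, and the other action loses at least $3\eps$. An $\eps$-optimal policy thus plays the optimal action with probability at least $2/3$, which identifies $\theta$. The testing argument for Theorem~\ref{thm:lower} gives $n>\Lambda/4=\Omega(C\eps^{-5/2})$. \qed

\end{document}
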